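# Minmax Convex Pairs and Sets without Asymptotes

Claude

*Autonomous unpublished manuscript*

Greco [8] proved that nonempty convex subsets $X,Y$ of a Hilbert space satisfy $\inf_{x\in X}\sup_{y\in Y}\langle x,y\rangle=\sup_{y\in Y}\inf_{x\in X}\langle x,y\rangle$ iff the pair is *consistent* and *normal*, two conditions on full neighborhoods of $X$ and $Y$. We show that the criterion survives when these neighborhoods are cut down to any convex sets $A\supset X$, $B\supset Y$ which are *asymptote-free*, i.e. whose sums with all closed subspaces are closed. This holds for every Banach space paired with its dual, provided the topologies are compatible with the pairing (norm topologies qualify in the reflexive case). Greco's theorem is the case where $A$ and $B$ are the whole space. At the other extreme, every feasible pair of asymptote-free sets is minmax. The proof rests on a dichotomy: an asymptote-free set is weakly locally compact or has a lineality space of finite codimension. We also characterize the pairs $(A,B)$ all of whose translates admit the criterion. The last section shows that $A$ must be asymptote-free if the criterion is to hold for all translates of $A$ and all closed flats $B$.

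## 1. Two relative criteria for minmax convex pairs

Let $(E,F)$ be a **Banach pair**: two real Banach spaces, one of which is the dual of the other, with pairing $\langle\cdot,\cdot\rangle$. Fix on $E$ and $F$ locally convex topologies compatible with the pairing. The Mackey topologies always qualify, and for reflexive spaces they are the norm topologies. The words *open* and *closed* refer to the fixed topologies. The word *weak* refers to $\sigma(E,F)$ and $\sigma(F,E)$, so on the dual space it means weak\*. A convex set is closed iff it is weakly closed.

For a nonempty subset $S$ of either space, $\delta_S^+$ and $\delta_S^-$ denote the supremum and the infimum of the pairing over $S$. For nonempty convex sets $X\subset E$ and $Y\subset F$ put
$$v^+(X,Y):=\inf_X\delta_Y^+,\qquad v^-(X,Y):=\sup_Y\delta_X^- .$$
One always has $v^-\le v^+$. As in [8], the pair $(X,Y)$ is **minmax** if $v^-=v^+$. It is **feasible** if $v^+<+\infty$ or $v^->-\infty$, and **closure feasible** if $(\overline X,\overline Y)$ is feasible.

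Let $A\supset X$ and $B\supset Y$ be convex *ambient sets*. With $U\subset E$ and $V\subset F$ ranging over the open convex symmetric neighborhoods of $0$, write
$$X_U:=(X+U)\cap A,\qquad Y_V:=(Y+V)\cap B .$$
We call $(X,Y)$ **consistent in $(A,B)$** if
$$(A)\qquad\begin{cases}\text{either}&\inf_{X_U}\delta_Y^+<+\infty\ \text{ for every }U\quad(\textit{inf-consistency})\\ \text{or}&\sup_{Y_V}\delta_X^->-\infty\ \text{ for every }V\quad(\textit{sup-consistency}),\end{cases}$$
and **normal in $(A,B)$** if both of the following hold:

(B) $\ v^+(X,Y)=\sup_U\inf_{X_U}\delta_Y^+$ (*inf-normality*),

(C) $\ v^-(X,Y)=\inf_V\sup_{Y_V}\delta_X^-$ (*sup-normality*).

A nonempty convex set $A$ is **asymptote-free** if $A+M$ is closed for every closed subspace $M$. In a reflexive space this means that every closed flat (translate of a closed subspace) at distance zero from $A$ meets $A$. The whole space, polyhedra and weakly compact convex sets are asymptote-free. So are many unbounded curved sets of infinite dimension (Proposition 4.1).

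**Theorem 1.1 (A minmax criterion inside asymptote-free sets).** *Let $(E,F)$ be a Banach pair and let $A\subset E$, $B\subset F$ be asymptote-free. A pair of nonempty convex sets $X\subset A$, $Y\subset B$ is minmax iff it is consistent and normal in $(A,B)$.*

When $A=B$ is a whole Hilbert space, this is Theorem 1.1 of [8]. Smaller ambient sets make (B) and (C) weaker; for instance, in finite dimension one may take the affine hulls of $X$ and $Y$. They make (A) stronger. However, closure feasibility implies (A) for all closed ambient sets, so it may replace consistency in Theorem 1.1.

Ex A shows that relative inf-normality is strictly weaker than the inf-normality of [8]. Ex B shows that consistency has to be made relative too. Ex C explains the choice of topologies.

**(Ex A)** In $\mathbb R^3$ let $X:=\{(1,t,t):t\in\mathbb R\}$ and $Y:=\{(a,b,c):c\le-\sqrt{a^2+b^2}\}$. Then $\delta_Y^+$ is $0$ on the cone $-Y$ and $+\infty$ elsewhere. The line $X$ misses this cone but is at distance zero from it. So $v^+=+\infty$, and (B) fails in $(\mathbb R^3,\mathbb R^3)$, whereas it holds trivially in $(X,\mathbb R^3)$. Since $v^-=0$, the pair is feasible and not minmax. Hence (C) cannot be dropped from Theorem 1.1, even for closed sets. □

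**(Ex B)** In $\mathbb R^3$ let $X:=\{(1,0,t):t\in\mathbb R\}$ and $Y:=\{(a,b,1):b\le-a^2\}$. Both sets are asymptote-free, and the pair is normal in $(X,Y)$. It is consistent in $(\mathbb R^3,\mathbb R^3)$, because $\delta_Y^+(1,\varepsilon,0)=1/(4\varepsilon)$ for $\varepsilon>0$. Yet $v^+=+\infty$ and $v^-=-\infty$. □

**(Ex C)** In $(c_0,\ell^1)$ let $X:=\operatorname{conv}\{-(e_1+\dots+e_n):n\ge1\}$ and $Y:=\operatorname{conv}\{e_n:n\ge1\}$. Then $v^+=0$ and $v^-=-1$. Both sets are bounded, so (A), (B) and (C) would hold if norm neighborhoods were allowed on both sides. □

Say that **the criterion holds in $(A,B)$** if, for all nonempty convex $X\subset A$ and $Y\subset B$, the pair $(X,Y)$ is minmax exactly when it is consistent and normal in $(A,B)$.

**Theorem 1.2 (Ambient sets which admit the criterion).** *For nonempty convex sets $A\subset E$ and $B\subset F$ the following are equivalent:*

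(1) *the criterion holds in $(A+u,B+w)$ for every $(u,w)\in E\times F$,*

(2) *every feasible pair of the form $(A+u,B+w)$ is minmax.*

This also contains the second criterion of [8] (Remark 2.4). It reduces Theorem 1.1 to the next result, which unites the minmax theorem for two weakly compact convex sets with Fenchel's theorem for two polyhedra.

**Theorem 1.3 (A minmax theorem for asymptote-free sets).** *In a Banach pair, every feasible pair of asymptote-free sets is minmax.*

The difficulty lies in infinite dimension, where an induction on the dimension is not available. The following theorem supplies the missing compactness.

**Theorem 1.4 (A dichotomy).** *An asymptote-free set in either space of a Banach pair is weakly locally compact or has a lineality space of finite codimension.*

Normality, as semicontinuity of a value under perturbations, comes from Rockafellar's duality theory [15, §30]; see McLinden [14] for a Fenchel duality of saddle functions. Other minmax results treat more general payoffs by means of vanishing linear perturbations [2], recession directions [3], or, for bounded payoffs, a Simons-type inequality [1]. Pairs with one affine member are studied in [9].

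Sets without asymptotes in $\mathbb R^n$ go back to Klee [11]. Martínez-Legaz, Noll and Sosa [13] prove attainment theorems on them by induction along recession directions, and Ernst and Volle [7] relate asymptotes to duality gaps of convex programs in $\mathbb R^n$. In reflexive spaces, Ernst, Théra and Zălinescu [6] study sets that can be strongly separated from every disjoint closed convex set, a requirement which already excludes a half-plane. To our knowledge, the relative criteria, the dichotomy and the infinite-dimensional case of Theorem 1.3 are new.

We shall use the following notation and standard facts.

(3) The barrier cones of $S$ are $\operatorname{bar}^+S:=\{\delta_S^+<+\infty\}$ and $\operatorname{bar}^-S:=\{\delta_S^->-\infty\}$.

(4) A nonempty closed convex set $S$ has asymptotic cone $S^\infty:=\{d:S+d\subset S\}$ and lineality space $\operatorname{lin}S:=S^\infty\cap(-S^\infty)=(\operatorname{bar}^+S)^\perp$.

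(5) If $M\subset E$ is a closed subspace, then $(E/M,M^\perp)$ and $(M,F/M^\perp)$ are Banach pairs. Their weak topologies are the quotient and the induced ones.

(6) *James's theorem* [10]: a nonempty bounded closed convex subset of a Banach space is weakly compact if every norm continuous linear functional attains its supremum on it.

## 2. Proof of Theorem 1.2

Passing from $(X,Y)$ and $(A,B)$ to $(Y,-X)$ and $(B,-A)$, in the Banach pair $(F,E)$, turns $v^\pm$ into $-v^\mp$. It interchanges the inf- and sup- properties, and it preserves (2) of Theorem 1.2. We refer to this as *symmetry*.

**Lemma 2.1.** *Let $g:E\to\mathbb R\cup\{+\infty\}$ be convex, let $C\subset E$ be open and convex, and let $\alpha\in\mathbb R$. If $g\ge\alpha$ on $C$ and $g$ is finite at some point of $C$, then there is a continuous affine function $\ell$ with $\ell\ge0$ on $C$ and $g\ge\alpha+\ell$ on $E$.*

**Proof.** Separate the epigraph of $g$ from the open convex set $C\times(-\infty,\alpha)$, as in [8, Lemma 2.1]. We get $y\in F$, $s\ge0$ and $\gamma\in\mathbb R$ such that $\langle x,y\rangle+st\ge\gamma$ on the first set and $\langle x,y\rangle+st<\gamma$ on the second. As $g$ is finite somewhere in $C$, we have $s\neq0$, and we may assume $s=1$. Take $\ell(x):=\gamma-\alpha-\langle x,y\rangle$. □

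**Proposition 2.2 (Necessary conditions).** *A minmax pair is consistent and normal in any ambient sets.*

**Proof.** A minmax pair is feasible, hence consistent. Given $y\in Y$ and $\varepsilon>0$, choose $U$ on which $\langle\cdot,y\rangle\ge-\varepsilon$. Then $\delta_Y^+\ge\delta_X^-(y)-\varepsilon$ on $X+U$. Therefore
$$v^-(X,Y)\le\sup_U\inf_{X_U}\delta_Y^+\le v^+(X,Y),$$
and (B) follows. Symmetry gives (C). □

**Proposition 2.3 (Sufficient conditions).** *Suppose that $(A,B)$ satisfies* (2) *of Theorem 1.2. Then every pair which is consistent and normal in $(A,B)$ is minmax.*

**Proof.** By symmetry we may assume that $(X,Y)$ is inf-consistent. Suppose that $v^-(X,Y)<\beta<\alpha<v^+(X,Y)$ for some real $\alpha,\beta$. Normality gives $U$ and $V$ with
$$\delta_Y^+\ge\alpha\ \text{ on }X_U,\qquad \delta_X^-\le\beta\ \text{ on }Y_V .$$
Inf-consistency gives $x_0\in X_U$ with $\delta_Y^+(x_0)<+\infty$. Apply Lemma 2.1, with $C:=X+U$, to the function equal to $\delta_Y^+$ on $A$ and to $+\infty$ elsewhere. We obtain a continuous affine $\ell$ such that
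$$\ell\ge0\ \text{ on }X+U,\qquad \delta_Y^+-\ell\ge\alpha\ \text{ on }A.\tag{$*1$}$$

Define a concave function $h$ by $h(y):=\inf_{x\in A}(\langle x,y\rangle-\ell(x))$ for $y\in B$, and $h:=-\infty$ outside $B$. By $(*1)$ we have $h\le\delta_X^-$ and $h\le\langle x_0,\cdot\rangle$. In particular $h\le\beta$ on $Y+V$. The affine function $m_0:=\delta_Y^+(x_0)-\langle x_0,\cdot\rangle$ is nonnegative on $Y$ and satisfies $h+m_0\le\delta_Y^+(x_0)$.

Put $S:=\{h>-\infty\}$. We now find a continuous affine $m$ with
$$m\ge0\ \text{ on }Y,\qquad h+m\le\beta\ \text{ on }F.\tag{$*2$}$$

*First case: $S$ meets $Y+V$.* Apply Lemma 2.1 to $-h$, $Y+V$ and $-\beta$.

*Second case: $S$ is nonempty and misses $Y+V$.* Separate $S$ from the open set $Y+V$. Since $V$ is absorbing, we get a continuous affine $k$ with $k\ge0$ on $Y$ and $k\le-1$ on $S$. Take $m:=m_0+tk$ with $t>0$ and $\delta_Y^+(x_0)-t\le\beta$.

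*Third case: $S=\emptyset$.* Take $m:=m_0$.

Now let $f(x,y):=\langle x,y\rangle-\ell(x)+m(y)$. From $(*1)$ and $(*2)$,
$$\inf_A\sup_Bf\ge\inf_A(\delta_Y^+-\ell)\ge\alpha>\beta\ge\sup_B(h+m)=\sup_B\inf_Af .$$
In the first two cases $\sup_B\inf_Af>-\infty$. In the third case $f(x_0,\cdot)$ is constant, so $\inf_A\sup_Bf<+\infty$. But $f(x,y)$ differs from $\langle x+u,y+w\rangle$ by a constant, for suitable $(u,w)\in E\times F$. Thus $(A+u,B+w)$ is feasible and not minmax, a contradiction. □

**Proof of Theorem 1.2.** Property (2) is invariant under translations, so it implies (1) by Propositions 2.2 and 2.3. Conversely, any pair is normal in itself, and it is consistent in itself iff it is feasible. So (1) implies (2). □

**Remark 2.4 (Greco's second criterion).** For a nonempty closed convex set $B$, both values of $(E,B)$ equal $0$ if $0\in B$, and both equal $-\infty$ otherwise. Hence the criterion holds in $(E,\overline Y)$. There $Y_V=\overline Y$, so (C) reads $\sup_Y\delta_X^-=\sup_{\overline Y}\delta_X^-$. This is the *boundary sup-negligibility* of [8]. Together with symmetry, this yields Theorem 1.2 of [8]. □

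## 3. Proof of Theorems 1.1, 1.3 and 1.4

The first three lemmas apply in either space of a Banach pair.

**Lemma 3.1 (Permanence).** *Let $A\subset E$ be asymptote-free and let $M\subset E$ be a closed subspace. Then:*

(1) *$-A$ and the translates of $A$ are asymptote-free, and so is the image of $A$ in $E/M$;*

(2) *$A\cap M$, if nonempty, is asymptote-free in $M$;*

(3) *$A\cap H$, if nonempty, is asymptote-free for every closed half-space $H$;*

(4) *every $y\in\operatorname{bar}^+A$ attains its supremum on $A$.*

**Proof.** Assertion (1) follows from the definition. For (2), use $(A\cap M)+M'=(A+M')\cap M$ for closed subspaces $M'\subset M$. For (4), closedness of $A+y^\perp$ shows that $\langle A,y\rangle$ is a closed interval.

For (3), let $H=\{\langle\cdot,y\rangle\le\gamma\}$; we show that $(A\cap H)+M$ is closed. Put $M':=M\cap y^\perp$ and $C:=A+M'$. Then $(A\cap H)+M'=C\cap H$ is closed, so we may assume $M=M'+\mathbb Rm$ with $\langle m,y\rangle=1$. With $\pi(x):=x-\langle x,y\rangle m$ we have
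$$(A\cap H)+M=\pi^{-1}(\pi(C\cap H)).$$

Let $z$ belong to the closure of this set, and take a net $c_i\in C\cap H$ with $\pi(c_i)\to\pi(z)$. Since $A+M=C+\mathbb Rm$ is closed, there is $c\in C$ with $\pi(c)=\pi(z)$. If $c\in H$ we are done. Otherwise the segment $[c,c_i]$ contains a point $c_i'$ with $\langle c_i',y\rangle=\gamma$. The point $\pi(c_i')$ lies between $\pi(z)$ and $\pi(c_i)$, so $c_i'=\pi(c_i')+\gamma m\to\pi(z)+\gamma m$. This limit lies in $C\cap H$, and its image under $\pi$ is $\pi(z)$. □

**Lemma 3.2 (Support functions of sections).** *Let $B\subset F$ be asymptote-free, and let $M\subset E$ be a closed subspace with $B\cap M^\perp\ne\emptyset$. Then*
$$\delta^+_{B\cap M^\perp}(x)=\inf_{m\in M}\delta_B^+(x+m)\qquad\text{for every }x\in E.$$

**Proof.** The inequality "$\le$" is clear, and so is equality for $x\in M$. Let $x\notin M$ and let $\alpha>\delta^+_{B\cap M^\perp}(x)$ be real. Choose $y_1\in M^\perp$ with $\langle x,y_1\rangle=\alpha$. Then $y_1$ lies outside the closed convex set $B+(M+\mathbb Rx)^\perp$.

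A functional strictly separating $y_1$ from this set has the form $\lambda x+m$ with $m\in M$, and we may arrange that $\delta_B^+(\lambda x+m)<\lambda\alpha$. For $y_0\in B\cap M^\perp$ we have both $\lambda\langle x,y_0\rangle<\lambda\alpha$ and $\langle x,y_0\rangle<\alpha$. Hence $\lambda>0$, and $\delta_B^+(x+m/\lambda)<\alpha$. □

The next lemma is a version of Dieudonné's argument [5].

**Lemma 3.3.** *Let $C$ and $C_i$ $(i\in I)$ be closed convex sets such that $C$ meets every finite intersection of the $C_i$. Assume that some point of $C$ has a weakly compact neighborhood in the relative weak topology of $C$. If $C^\infty\cap\bigcap_iC_i^\infty=\{0\}$, then $C\cap\bigcap_iC_i\neq\emptyset$.*

**Proof.** Assume that the point is $0$. Choose a weakly continuous seminorm $p$ such that $K:=C\cap\{p\le1\}$ is weakly compact. For $r\ge1$ the set $C\cap\{p\le r\}\subset rK$ is weakly compact too; in particular, $C$ is weakly locally compact.

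For finite $J\subset I$ choose $x_J\in C\cap\bigcap_{i\in J}C_i$. If $\liminf_Jp(x_J)<+\infty$, this net has a weak cluster point, which lies in all the sets. Otherwise $x_J/p(x_J)$ is eventually in $K$ and has a weak cluster point $d$, with $p(d)=1$. Let $S$ be any of the sets and let $x\in S$. Then $x+d$ is a weak cluster point of the net $(1-1/p(x_J))x+x_J/p(x_J)$, which is eventually in $S$. So $d\ne0$ belongs to all the asymptotic cones, a contradiction. □

In the following proof, the first step uses almost everywhere differentiability on a Hilbert cube (cf. [12]). The second adapts the classical way of producing a nonclosed sum of subspaces by perturbing a biorthogonal system (cf. [16]).

**Proof of Theorem 1.4.** Let $A\subset E$ be asymptote-free, with $\operatorname{lin}A$ of infinite codimension.

*First step: an exposed face of infinite codimension.* Assume $0\in A$. By (4) of §1 there are linearly independent $u_1,u_2,\dots\in\operatorname{bar}^+A$. Scale them so that $\|u_k\|\le2^{-k}$ and $\delta_A^+(u_k)\le2^{-k}$. For $t\in[0,1]^{\mathbb N}$ put
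$$u(t):=\sum_kt_ku_k,\qquad g(t):=\delta_A^+(u(t)).$$
The function $g$ is convex and lower semicontinuous, with values in $[0,1]$.

Fix $k$, and consider the points with $0<t_k<1$ at which $\partial g/\partial t_k$ does not exist. They form a Borel set whose sections parallel to the $k$-th axis are countable. By Fubini's theorem this set is null for the product Lebesgue measure. Hence there is $t\in(0,1)^{\mathbb N}$ at which all the partial derivatives exist. Put $u:=u(t)$.

By Lemma 3.1(4) the face $A_0:=\{x\in A:\langle x,u\rangle=g(t)\}$ is nonempty. For $x\in A_0$ the affine function $s\mapsto\langle x,u(s)\rangle$ is a minorant of $g$ which agrees with $g$ at $t$. So $\langle x,u_k\rangle=\partial g/\partial t_k(t)$, and every $u_k$ is constant on $A_0$. Translate $A$ so that $0\in A_0$, and let $G$ be the linear span of the $u_k$. Then $G$ is infinite-dimensional, and
$$x\in A,\ \ \langle x,u\rangle=0\quad\Longrightarrow\quad x\in G^\perp.\tag{$*1$}$$

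*Second step: some weak neighborhood of $0$ meets $A$ in a norm bounded set.* Suppose not. We construct $z_n,x_n\in u^\perp$, $w_n\in G$, $h_n\in F$ and $a_n\in A$ such that $(z_1,x_1,z_2,x_2,\dots)$ and $(w_1,h_1,w_2,h_2,\dots)$ are biorthogonal and
$$\|z_n\|\le2^{-n},\qquad\|h_n\|\le2^{-n},\qquad\|x_n-a_n\|\le2^{-n}.\tag{$*2$}$$

Suppose the terms with index $i<n$ have been chosen. Take $w_n\in G$ which annihilates these $z_i,x_i$ and is not in the span of $u$ and these $w_i,h_i$. Take $z_n$ annihilated by $u$ and by these $w_i,h_i$, with $\langle z_n,w_n\rangle=1$. Rescale the couple $(z_n,w_n)$ so that $\|z_n\|\le2^{-n}$.

Let $K$ be the common kernel of $u,w_1,\dots,w_n,h_1,\dots,h_{n-1}$, and define
$$Rx:=x-\sum_{i\le n}\langle x,w_i\rangle z_i-\sum_{i<n}\langle x,h_i\rangle x_i .$$
The operator $R$ is the identity on $K$ and vanishes at all the vectors chosen so far. The norm distance to $K$ is weakly continuous. By our supposition, $A$ therefore contains points of arbitrarily large norm at distance less than $2^{-n}$ from $K$. So there are $a_n\in A$ and $x_n\in K$ with $\|x_n-a_n\|\le2^{-n}$ and $\|x_n\|>2^{n+1}\|R\|$. Choose $h\in F$ with $\langle x_n,h\rangle=1$ and $\|h\|\le2/\|x_n\|$. The functional $h_n:=h\circ R$ belongs to $F$ and completes the construction.

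Put $s_n:=z_1+\dots+z_n$ and $z:=\lim_ns_n$. Let $M\subset u^\perp$ be the closed linear span of the vectors $x_n-s_n$. By $(*2)$ we have $a_n-(x_n-s_n)\to z$ in norm. Since $A+M$ is closed, $z=a+m$ with $a\in A$ and $m\in M$. Then $\langle a,u\rangle=0$, and $(*1)$ gives $a\in G^\perp$.

Now let $g_j:=w_j+\sum_{n\ge j}h_n\in F$. Both $\langle x_n,g_j\rangle$ and $\langle s_n,g_j\rangle$ equal $1$ for $n\ge j$ and $0$ for $n<j$. Thus $g_j\in M^\perp$, and
$$1=\langle z,g_j\rangle=\langle a,g_j\rangle=\sum_{n\ge j}\langle a,h_n\rangle\longrightarrow0\qquad(j\to\infty),$$
which is absurd.

*Third step: compactness.* By the second step, $A\cap W$ is bounded for some weak neighborhood $W$ of $0$ which is a finite intersection of closed half-spaces. If $E=F^*$, then $A\cap W$ is weakly compact by Alaoglu's theorem. If $F=E^*$, then every $y\in F$ attains its supremum on $A\cap W$ by Lemma 3.1(3),(4), and James's theorem applies. As noted in the proof of Lemma 3.3, it follows that $A$ is weakly locally compact. □

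The next lemma is a facial reduction in the sense of Borwein and Wolkowicz [4]; see also the bilateral version of Scott [17]. Here the reduction is transfinite, and it must preserve the upper value at every stage. Theorem 1.4 is what makes this possible at limit ordinals.

**Lemma 3.4 (Reduction).** *Let $A\subset E$ and $B\subset F$ be asymptote-free, with $D:=B\cap\operatorname{bar}^-A\ne\emptyset$. Put $v:=v^+(A,B)$. There is a closed subspace $M\subset E$ such that*

(5) *$D\subset M^\perp$,*

(6) *$\delta^+_{B\cap M^\perp}\ge v$ on $A$,*

(7) *every $d\in(A+M)^\infty$ with $\langle d,\cdot\rangle\le0$ on $B\cap M^\perp$ belongs to $M$.*

**Proof.** We define increasing closed subspaces $M_\xi$ satisfying (5) and (6). Write $N_\xi:=M_\xi^\perp$ and $B_\xi:=B\cap N_\xi$. Start with $M_0:=\{0\}$. If (7) fails for $M_\xi$, choose a vector $d_\xi$ violating it and put $M_{\xi+1}:=M_\xi+\mathbb Rd_\xi$. At a limit ordinal, take the closure of the union of the preceding subspaces. The subspaces increase strictly, so the process stops, and then (7) holds. It remains to check that (5) and (6) persist.

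*Successor step.* Let $y\in D\subset B_\xi$. Then $\langle\cdot,y\rangle$ is bounded below on $A+M_\xi$, so $\langle d_\xi,y\rangle\ge0$. By the choice of $d_\xi$ we get $\langle d_\xi,y\rangle=0$, which proves (5). For $x\in A$, $m\in M_\xi$ and $t\in\mathbb R$,
$$\delta_B^+(x+m+td_\xi)\ge\delta^+_{B_\xi}(x+td_\xi)\ge\delta^+_{B_\xi}(x+|t|d_\xi)\ge v .$$
The last inequality holds because $x+|t|d_\xi\in A+M_\xi$ and $\delta^+_{B_\xi}$ is invariant under translations from $M_\xi$. Lemma 3.2 now gives (6) for $M_{\xi+1}$.

*Limit step.* Let $\lambda$ be a limit ordinal. Since $N_\lambda=\bigcap_{\xi<\lambda}N_\xi$, property (5) holds. Fix $x\in A$ and a real $\alpha<v$, and put
$$Z:=B\cap\{\langle x,\cdot\rangle\ge\alpha\}.$$
This set meets every $N_\xi$ with $\xi<\lambda$. To obtain (6) it suffices to show that it meets $N_\lambda$.

Work in the Banach pair $(M_\lambda,F/N_\lambda)$, with quotient map $q:F\to F/N_\lambda$. By Lemma 3.1, $q(Z)$ is asymptote-free. It meets each of the closed subspaces $q(N_\xi)$, $\xi<\lambda$, which decrease and have intersection $\{0\}$. If $q(Z)$ is weakly locally compact, Lemma 3.3 gives $0\in q(Z)$, as required.

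By Theorem 1.4, it only remains to rule out that $L:=\operatorname{lin}q(Z)$ has finite codimension. Suppose it has. Then its annihilator $L^\perp\subset M_\lambda$ is finite-dimensional. The closed convex set $q(B)$ contains $q(Z)$, so $q(B)+L=q(B)$.

We show by induction that $d_\xi\in L^\perp$ for every $\xi<\lambda$. If this holds for all smaller indices, then $M_\xi\subset L^\perp$, and so $L\subset q(N_\xi)$. Hence the nonempty set $q(B_\xi)=q(B)\cap q(N_\xi)$ is invariant under translations from $L$. The functional $d_\xi\in M_\lambda$ is nonpositive on this set, so it vanishes on $L$. This completes the induction. But the $d_\xi$, $\xi<\lambda$, form an infinite linearly independent family, a contradiction. □

**Proof of Theorem 1.3.** Let $(A,B)$ be a feasible pair of asymptote-free sets. By symmetry we may assume $v^-(A,B)>-\infty$. Take $D$, $v$ and $M$ as in Lemma 3.4. We must show that $v^-(A,B)\ge v$. Let $A'$ be the image of $A$ in $E/M$ and let $B':=B\cap M^\perp$. By Theorem 1.4 there are two cases.

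*First case: $A'$ is weakly locally compact.* Fix a real $\alpha<v$ and consider the closed convex sets
$$C_y:=\{x\in E/M:\langle x,y\rangle\le\alpha\},\qquad y\in B'.$$
By (6), $A'$ misses their intersection. By (7), no nonzero $d\in(A')^\infty$ satisfies $\langle d,y\rangle\le0$ for all $y\in B'$. Lemma 3.3 therefore yields $y_1,\dots,y_k\in B'$ such that $\max_i\langle x,y_i\rangle>\alpha$ for all $x\in A$.

In $\mathbb R^k$, separate the convex set $\{(\langle x,y_i\rangle)_i:x\in A\}$ from $(-\infty,\alpha)^k$. This gives a convex combination $y\in B$ of the $y_i$ with $\delta_A^-(y)\ge\alpha$. Hence $v^-(A,B)\ge v$. In particular, the theorem is proved for finite-dimensional Banach pairs.

*Second case: $\operatorname{lin}A'$ has finite codimension.* Its preimage $P\subset E$ is a closed subspace of finite codimension with $A+P=A+M$. Each $y\in D$ is bounded below on $A+M$, so $D\subset P^\perp$. For $x\in A$, Lemma 3.2 and (6) give
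$$\delta^+_{B\cap P^\perp}(x)=\inf_{x+P}\delta_B^+\ge\inf_{A+M}\delta^+_{B'}\ge v .$$
By Lemma 3.1, the image of $A$ in $E/P$ and the set $B\cap P^\perp$ are asymptote-free in the finite-dimensional Banach pair $(E/P,P^\perp)$. They form a feasible pair, since $D\subset P^\perp$, and hence a minmax pair. Its upper value is at least $v$, and its lower value is at most $v^-(A,B)$. □

**Proof of Theorem 1.1.** Translates of asymptote-free sets are asymptote-free. By Theorem 1.3, $(A,B)$ satisfies (2) of Theorem 1.2. Hence the criterion holds in $(A,B)$. □

## 4. Some classes of minmax convex pairs

**Proposition 4.1 (Asymptote-free sets).**

(1) *The whole space and all nonempty weakly compact convex sets are asymptote-free. The class is stable under adding a nonempty weakly compact convex set, and under nonempty intersection with finitely many closed half-spaces.*

(2) *Let $E=E_0\times\mathbb R^k$ with $E_0$ reflexive, and let $c_1,\dots,c_n\in\mathbb R^k$. Let $g_1,\dots,g_n:E_0\to\mathbb R$ be continuous convex functions with $g_i(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. Then the set*
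$$A:=\{(x,t):g_i(x)\le c_i\cdot t\ \text{ for }i=1,\dots,n\},$$
*if nonempty, is asymptote-free.*

**Proof.** For (1), use Lemma 3.1(3) and the fact that the sum of a weakly closed set and a weakly compact set is weakly closed.

We prove (2) by induction on $n$; for $n=0$ we have $A=E$. Let $n\ge1$. The sets $A\cap\{|t|\le r\}$ are bounded, so $A$ is weakly locally compact. Moreover,
$$A^\infty=\{(0,\tau):c_i\cdot\tau\ge0\text{ for all }i\}.$$
Let $M$ be a closed subspace.

*First case: some $d=(0,\tau)\in M\cap A^\infty$ has $c_i\cdot\tau>0$ for some $i$.* Then $A+\mathbb Rd$ is the set defined by those inequalities for which $c_i\cdot\tau=0$. So $A+M=(A+\mathbb Rd)+M$ is closed by the induction hypothesis.

*Second case: there is no such $d$.* Then $M\cap A^\infty$ is a finite-dimensional subspace of $\operatorname{lin}A$. If $M'$ is a closed complement of it in $M$, then $A+M=A+M'$ and $M'\cap A^\infty=\{0\}$. Given $z\in\overline{A+M'}$, apply Lemma 3.3 to $A$ and the slabs $\{|\langle\cdot-z,y\rangle|\le\varepsilon\}$, where $y\in(M')^\perp$ and $\varepsilon>0$. It shows that $A$ meets $z+M'$, that is, $z\in A+M'$. □

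By Theorem 1.3, any feasible pair of sets built as in Proposition 4.1 is minmax. No hypothesis on interior points or on common asymptotic directions is needed. If there are further constraints, an interior point is needed for those constraints only.

**Proposition 4.2 (Minmax pairs under partial interior conditions).** *Let $X=A\cap C$ and $Y=B\cap C'$ be nonempty, where $A,B$ are asymptote-free and $C,C'$ are convex. Then $(X,Y)$ is minmax if both of the following hold:*

(3) $A\cap\operatorname{int}C\cap\operatorname{bar}^+Y\ne\emptyset$,

(4) *either $C'=F$ or $B\cap\operatorname{int}C'\cap\operatorname{bar}^-X\neq\emptyset$.*

**Proof.** Take $x_0$ in the set in (3), and $U$ with $x_0+U\subset C$. The point $x_0$ shows that the pair is feasible, hence consistent in $(A,B)$. For $\varepsilon>0$ and $x\in X_{\varepsilon U}$, the point $(x+\varepsilon x_0)/(1+\varepsilon)$ belongs to both $A$ and $C$. Therefore
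$$(1+\varepsilon)\,v^+(X,Y)\le\inf_{X_{\varepsilon U}}\delta_Y^++\varepsilon\,\delta_Y^+(x_0).$$
Letting $\varepsilon\to0$ gives (B). If $C'=F$, then $Y=B$ and (C) is trivial. Otherwise (C) follows from (4) by symmetry. Now apply Theorem 1.1. □

If the ambient sets are allowed to vary, neighborhoods disappear from the criterion altogether.

**Proposition 4.3 (A criterion without neighborhoods).** *A pair $(X,Y)$ of nonempty convex sets is minmax iff it is closure feasible and*
$$v^+(X,Y)=\sup_A\inf_A\delta_Y^+,\qquad v^-(X,Y)=\inf_B\sup_B\delta_X^-,$$
*where $A$ and $B$ range over the asymptote-free sets containing $X$ and $Y$, respectively.*

**Proof.** Suppose the pair is minmax. It is then closure feasible. For $y\in Y\cap\operatorname{bar}^-X$, the set $A:=\{\langle\cdot,y\rangle\ge\delta_X^-(y)\}$ is asymptote-free, contains $X$, and satisfies $\inf_A\delta_Y^+\ge\delta_X^-(y)$. This gives the first equality, and symmetry gives the second.

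Conversely, by symmetry we may assume $\delta_Y^+(x_0)<+\infty$ for some $x_0\in\overline X$. Given asymptote-free sets $A\supset X$ and $B\supset Y$, put
$$B':=B\cap\{\langle x_0,\cdot\rangle\le\delta_Y^+(x_0)\}\supset Y.$$
Since $x_0\in A$, the pair $(A,B')$ is feasible. By Theorem 1.3,
$$\inf_A\delta_Y^+\le v^+(A,B')=v^-(A,B')\le\sup_B\delta_X^- .$$
Taking the supremum over $A$ and the infimum over $B$ finishes the proof. □

## 5. A characterization of asymptote-free sets by minmax convex pairs

In infinite dimension a closed flat may have asymptotes. It can nevertheless be paired with any asymptote-free ambient set, and this property characterizes the class.

**Theorem 5.1 (Characterization of asymptote-free sets).** *For a nonempty convex set $A\subset E$ the following are equivalent:*

(1) *$A$ is asymptote-free,*

(2) *the criterion holds in $(A+u,B)$ for every $u\in E$ and every closed flat $B\subset F$,*

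(3) *every feasible pair $(A+u,B)$, with $u\in E$ and $B\subset F$ a closed flat, is minmax.*

**Proof.** Properties (2) and (3) are equivalent by Theorem 1.2.

"(1) $\Rightarrow$ (3)". The linear span $N$ of $B$ is closed, and $B$ is either $N$ or a closed hyperplane of $N$. So $B$ is asymptote-free in $N$. The image of $A+u$ in $E/N^\perp$ is asymptote-free as well. Passing to the Banach pair $(E/N^\perp,N)$ changes neither value, so Theorem 1.3 applies.

"(3) $\Rightarrow$ (1)". Suppose that $z\in\overline{A+M}\setminus(A+M)$ for some closed subspace $M$. Put $X:=A-z$ and $B:=M^\perp$. The function $\delta_B^+$ equals $+\infty$ outside $M$, and $X\cap M=\emptyset$; hence $v^+(X,B)=+\infty$. Since $0\in\overline{X+M}$, we have $\delta_X^-\le0$ on $B$, with equality at $0$; hence $v^-(X,B)=0$. So $(X,B)$ is feasible and not minmax. □

In particular, in finite dimension the asymptote-free sets form the largest translation invariant class of nonempty convex sets which contains the flats and for which Theorem 1.1 is true.

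## References

[1] M. Bachir: Some new minimax theorems for generalized convexity, arXiv:2406.16290 (2024).

[2] C. E. Blair, R. J. Duffin, R. G. Jeroslow: A limiting infisup theorem, J. Optim. Theory Appl. 37 (1982) 163–175.

[3] F. Bonenti, J. E. Martínez-Legaz: On the existence of a saddle value, J. Optim. Theory Appl. 165 (2015) 785–792.

[4] J. M. Borwein, H. Wolkowicz: Regularizing the abstract convex program, J. Math. Anal. Appl. 83 (1981) 495–530.

[5] J. Dieudonné: Sur la séparation des ensembles convexes, Math. Ann. 163 (1966) 1–3.

[6] E. Ernst, M. Théra, C. Zălinescu: Slice-continuous sets in reflexive Banach spaces: convex constrained optimization and strict convex separation, J. Funct. Anal. 223 (2005) 179–203.

[7] E. Ernst, M. Volle: Zero duality gap for convex programs: a generalization of the Clark–Duffin theorem, J. Optim. Theory Appl. 158 (2013) 668–686.

[8] G. H. Greco: Minmax convex pairs, J. Convex Analysis 13 (2006) 101–111.

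[9] G. H. Greco, A. Flores-Franulič, H. Román-Flores: Fenchel equalities and bilinear minmax equalities, Math. Scand. 98 (2006) 217–228.

[10] R. C. James: Weakly compact sets, Trans. Amer. Math. Soc. 113 (1964) 129–140.

[11] V. Klee: Asymptotes and projections of convex sets, Math. Scand. 8 (1960) 356–362.

[12] P. Mankiewicz: On the differentiability of Lipschitz mappings in Fréchet spaces, Studia Math. 45 (1973) 15–29.

[13] J. E. Martínez-Legaz, D. Noll, W. Sosa: Non-polyhedral extensions of the Frank-and-Wolfe theorem, arXiv:1805.03451 (2018).

[14] L. McLinden: An extension of Fenchel's duality theorem to saddle functions and dual minimax problems, Pacific J. Math. 50 (1974) 135–158.

[15] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[16] H. P. Rosenthal: On totally incomparable Banach spaces, J. Funct. Anal. 4 (1969) 167–175.

[17] M. S. Scott: Bilateral facial reduction: qualification-free subdifferential calculus and exact duality, arXiv:2510.12244 (2025).
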